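# Limits of neural network expression rates for basket options and counterparty credit risk

Claude

*Autonomous unpublished manuscript*

**Abstract**
Neural networks approximate Black-Scholes prices at the Monte-Carlo rate with constants that are polynomial in the number $d$ of assets, and at far higher rates if the constants are left unspecified. We ask how far the rate can be raised before the curse of dimensionality returns, and prove lower bounds for networks of any depth. They assume the non-uniform exponential time hypothesis or its strong form. For basket calls and calls on the maximum with arbitrarily weak correlations, every sufficiently high algebraic rate forces a constant which is exponential in $d$. For the potential future exposure of a netting set at risk level $1-\beta$, we determine the optimal rate in $\beta$: up to factors polynomial in $d$ and the inverse accuracy, a cost of $\beta^{-1+o(1)}$ is necessary and sufficient. For the expected exposure, no rate beyond first order is possible with polynomial constants.

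**Keywords** Deep neural networks · Deep parametric PDE method · DNN expression rates · Lower bounds · Basket options · Potential future exposure · Exponential time hypothesis

## 1 Introduction

In this article, we ask how small a neural network can be if it has to return option prices or credit exposures for many correlated assets. Glau and Wunderlich (2023) showed that networks with the hyperbolic tangent as activation function approximate functions of bounded mixed smoothness to accuracy $\varepsilon$ with width $\mathcal O(\varepsilon^{-1/2}|\log\varepsilon|^{3(d-1)/2})$. They used the deep parametric PDE method to compute expected exposures (EE) and potential future exposures (PFE) for up to ten assets. Their exponent $1/2$ is independent of the dimension $d$ and much better than the Monte-Carlo exponent $2$. The remaining factors do depend on $d$. For large portfolios it is decisive whether this dependence comes from the construction or from the problem.

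We show that it comes from the problem. The cost of a network is its number of non-zero parameters, weighted by its depth and by the logarithm of its weights. Under standard hypotheses of complexity theory, we obtain three results.

- **Prices.** There are $c,\gamma>0$ such that basket calls, and calls on the maximum, cannot be approximated at cost $\mathcal O(2^{cd}\varepsilon^{-\gamma})$. This holds in the mean square norm, with each asset correlated to at most three others and with arbitrarily small correlations (Theorem 1).
- **Potential future exposure.** At risk level $1-\beta$, four hidden layers achieve the cost $(d/\varepsilon)^{\mathcal O(1)}\beta^{-1-o(1)}$ for netting sets of basket options (Theorem 3). No network achieves $(d/\varepsilon)^{\mathcal O(1)}\beta^{-\gamma}$ with $\gamma<1$, even for a netting set of forwards (Theorem 2). The dependence of plain Monte-Carlo simulation on the risk level is therefore optimal.
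- **Expected exposure.** The cost $d^{\mathcal O(1)}\varepsilon^{-\gamma}$ is impossible for every $\gamma<1$ (Theorem 2). In particular, the exponent $1/2$ cannot be combined with polynomial constants.

Each lower bound is proved as an unconditional reduction, which turns a small network into a small Boolean circuit for a hard combinatorial problem. The hypotheses enter only in the last step. The reduction for prices is the more surprising one, since the payoff is fixed and the model is almost uncorrelated. We continue the price to a complex value of the logarithmic asset price at which a univariate Gaussian integral vanishes. There, one Taylor coefficient in the correlation counts the perfect matchings of the correlation graph.

### 1.1 Literature review

Network sizes polynomial in $d$ and $1/\varepsilon$ for Black-Scholes equations were first shown by Grohs, Hornung et al. (2023). Parametric problems were considered by Berner et al. (2020), and PDE residuals by De Ryck and Mishra (2022). Gonon and Schwab (2021) obtain the size $\mathcal O(\varepsilon^{-2})$ with polynomial constants in the maximum norm. They also prove exponential convergence with constants that may grow exponentially in $d$, and higher algebraic rates under sparsity conditions on the model.

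The closest positive result is due to Elbrächter et al. (2022). For the call on the maximum of uncorrelated assets, they achieve the size $\mathcal O(d^{2+1/n}\varepsilon^{-1/n})$ for every $n$. By Theorem 1, such spectral rates do not extend to networks which take even weak correlations as parameters.

Unconditional lower bounds are known for networks of restricted depth and specially constructed functions (Grohs, Ibragimov et al., 2023). For general networks they meet open problems of circuit complexity (Vardi et al., 2021), which is why we use hypotheses. The closest negative result is due to Feischl et al. (2025). Under the strong exponential time hypothesis, they limit the convergence rates of algorithms for quadrature and PDEs whose data are arbitrary neural networks. Theorem 2 shares their idea of hiding a satisfiability problem in a small integral. In our setting, however, the payoff is a standard contract, and the bounds concern the existence of a network regardless of the training effort. Hardness results for path-dependent and compound options are given by Chalasani et al. (1999) and Braverman and Pasricha (2014). To the best of our knowledge, no algebraic lower bound for networks of arbitrary depth was known for the prices and exposures studied here.

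For the simulation of portfolio quantiles, see Gordy and Juneja (2010), Giles and Haji-Ali (2019) and Xu and Wang (2026). These works optimise the dependence on the accuracy for a fixed model. The dependence on the risk level is usually addressed by importance sampling (Glasserman et al., 2000).

We use several known techniques. Hardness of counting via interpolation goes back to Valiant (1979). Recovering values from an approximation on average along a random line is due to Lipton (1991), see also Aaronson and Arkhipov (2013). Polynomial majorants of the step function appear, for example, in Diakonikolas et al. (2010).

### 1.2 Structure of the article

Sect. 2 fixes the model. Sect. 3 introduces the cost of a network and the hypotheses, and proves the lower bound for prices. Exposures are treated in Sect. 4, and Sect. 5 lists what remains open.

## 2 Option prices and exposures in the Black-Scholes model

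We fix a maturity $T>0$, a strike $K>0$ and the box $\Omega=(x_{\min},x_{\max})^d$ of logarithmic asset prices. The riskfree rate $r$ and the volatilities $\sigma_i$ vary in fixed bounded open intervals, the latter in $(0,\infty)$. Constants $C$ may depend on such fixed data and change from line to line. They never depend on $d$ or on the accuracy.

For $\mu=(r,\sigma,\rho)$ with a correlation matrix $\rho$, the price of the payoff $G$ at time to maturity $\tau$ is
$$
u(\tau,x;\mu)=e^{-r\tau}\,\mathbb E\,G(e^{y_1},\dots,e^{y_d}),
$$
where $y$ is normal with means $x_i+(r-\sigma_i^2/2)\tau$ and covariances $\tau\sigma_i\sigma_j\rho_{ij}$. We consider the basket call and the call on the maximum,
$$
G(s)=\Big(\frac1d\sum_{i=1}^d s_i-K\Big)_+\qquad\text{and}\qquad G(s)=\Big(\max_i s_i-K\Big)_+ . \tag{1}
$$

Fix any $\rho_0\in(0,1/6]$. Throughout, a graph $\mathcal G$ has the vertices $1,\dots,d$ and maximal degree at most three. The parameter box $\mathcal P_{\mathcal G}$ consists of all $\mu$ with $\rho_{ij}\in(0,\rho_0)$ on the edges of $\mathcal G$ and $\rho_{ij}=0$ for all other $i\ne j$. The eigenvalues of these matrices lie in $[1/2,3/2]$. The computational domain
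$$
\mathcal D_{\mathcal G}=(0,T)\times\Omega\times\mathcal P_{\mathcal G}
$$
has dimension at most $5d$ for $d\ge2$. As in the loss function of the deep parametric PDE method, $L^2(\mathcal D_{\mathcal G})$ refers to the uniform probability measure.

For exposures, any correlation matrix is allowed. A netting set consists of at most $d$ long or short basket options, with total payoff
$$
G(s)=\sum_k\pm\big(w_k\cdot s-K_k\big)_+,\qquad \sum_k|w_k|_1\le2,\quad \sum_k|K_k|\le 2K . \tag{2}
$$
This includes the basket call and the portfolios of forwards $G(s)=d^{-1}\sum_i\pm s_i$. Under the real-world measure $\mathbb P$, the assets start at $e^{x_i}$ and have bounded drifts $\kappa_i$. At a fixed time $t\in(0,T]$, the netting set has the value $V_t=u(T-t,\log S_t;\mu)$. For a risk level $\alpha=1-\beta$ with $\beta\le1/4$, we set
$$
\mathrm{EE}(x)=\mathbb E^{\mathbb P}(V_t)_+,\qquad \mathrm{PFE}_{1-\beta}(x)=\inf\{y:\ \mathbb P((V_t)_+>y)\le\beta\}.
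$$

## 3 Lower bounds for option prices

### 3.1 Deep neural networks

A network $\theta$ with $L\ge1$ hidden layers of arbitrary widths computes
$$
h^l=\tanh(W^lh^{l-1}+b^l),\quad l=1,\dots,L,\qquad N(h^0\mid\theta)=W^{L+1}h^L+b^{L+1}.
$$
All lower bounds hold with the same proofs for rectified linear units. Let $\#\theta$ be the number of non-zero weights and biases, and $|\theta|_\infty$ their largest absolute value. We define
$$
\mathrm{cost}(\theta)=\#\theta\cdot L\cdot\log_2\big(\#\theta\,(2+|\theta|_\infty)\big).
$$
For logarithmic depth and polynomially bounded weights, this equals $\#\theta$ up to logarithms. For a non-constant network of any depth with $|\theta|_\infty\le2^{\#\theta}$, it is at most $C(\#\theta)^3$.

Circuits are Boolean circuits with gates of fan-in two. The notation $\widetilde{\mathcal O}(a)$ stands for $\mathcal O(a\log^C(2+a))$.

**Lemma 1** *Let the inputs of $\theta$ lie in a fixed bounded interval and let $0<\varepsilon\le1/2$. Set $Q=\#\theta(2+|\theta|_\infty)$ and $B=C(L\log_2Q+\log_2(1/\varepsilon))$ with $C$ large. A circuit with $\#\theta\cdot\widetilde{\mathcal O}(B)$ gates computes $N(\cdot\mid\theta)$ up to $\varepsilon$ from the first $B$ binary digits of the inputs.*

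*Proof* Neurons without non-zero parameters have the value zero, so at most $\#\theta$ neurons remain. Each layer is $Q$-Lipschitz in the maximum norm, and all intermediate values are bounded by $CQ^{L+1}$. Rounding the inputs, the parameters and all intermediate results to multiples of $2^{-B}$ thus changes the output by at most $CQ^{CL}2^{-B}\le\varepsilon$, where the constant in the exponent does not depend on $B$.

All numbers now have $\mathcal O(B)$ digits. Sums, products and elementary functions of such numbers take $\widetilde{\mathcal O}(B)$ bit operations (Brent, 1976), and hence $\widetilde{\mathcal O}(B)$ gates (Pippenger & Fischer, 1979). We need $\mathcal O(\#\theta)$ of these operations. □

### 3.2 Complexity theory

The non-uniform exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables has no circuits of size $\mathcal O(2^{\delta n})$. Its strong form (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT has no circuits of size $\mathcal O(2^{(1-\delta)n})$. See Impagliazzo and Paturi (2001), and Aggarwal et al. (2021) for the non-uniform versions. We only need one consequence of each.

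Let $\mathrm{pm}(\mathcal G)$ be the number of perfect matchings of $\mathcal G$.

**Hypothesis A** *There is $c_0>0$ such that, for infinitely many $d$, every circuit computing $\mathrm{pm}(\mathcal G)$ for all graphs with $d$ vertices and maximal degree three has at least $2^{c_0d}$ gates.*

This follows from non-uniform ETH. If perfect matchings of arbitrary graphs with $m$ edges can be counted in time $\mathcal O(2^{\delta m})$ for every $\delta>0$, then 3-SAT can be solved in time $\mathcal O(2^{\delta n})$ for every $\delta>0$ (Curticapean, 2018; see also Dell et al., 2014). The proofs are oracle reductions and so apply to circuits as well. To reduce the degree, replace a vertex of degree $D$ by a path $v_1u_1v_2\cdots u_{D-1}v_D$ and attach one of its edges to each $v_i$. This preserves the number of perfect matchings and gives at most $4m$ vertices of degree at most three.

An instance of Max-$k$-SAT is a set of clauses, each with at most $k$ of the $n$ variables, together with an integer $s$ between zero and the number of clauses. It is *positive* if some assignment violates at most $s$ clauses, and *negative* otherwise.

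**Hypothesis B** *For every $\delta>0$ there is a $k$ such that Max-$k$-SAT has no circuits of size $\mathcal O(2^{(1-\delta)n})$.*

This follows from non-uniform SETH by taking $s=0$.

### 3.3 Counting perfect matchings with option prices

We proceed in two stages. First we write $\mathrm{pm}(\mathcal G)$ as a linear combination of a few exact prices. Then we recover these prices from a network which is only accurate on average.

Let $\varphi_\Sigma$ be the centred normal density with covariance $\Sigma$, and $\mathbf 1=(1,\dots,1)$. For $v>0$, $z\in\mathbb C^d$ and a complex symmetric matrix $E$ with spectral norm $\|E\|<1/4$, we set
$$
U_f(z,E)=\int_{\mathbb R^d}f(y)\,\varphi_{v(I+E)}(y-z)\,\mathrm dy .
$$

**Lemma 2** *Let $f$ be measurable with $|f(y)|\le1+\sum_ie^{y_i}$. Then $U_f$ is holomorphic, and the following holds.*

*(a) For every $\varrho>0$ there is $C=C(v,\varrho)$ with $|U_f(z,E)|\le C^d$ for $|z|_\infty\le\varrho$.*

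*(b) For $f(y)=(1-d^{-1}\sum_ie^{y_i})_+$ and $z\in\mathbb C$,*
$$
|U_f(z\mathbf 1,E)|\le12^{d/2}\exp\Big(\frac dv\Big(7(\operatorname{Im}z)^2-\frac{(\operatorname{Re}z)_+^2}{12}\Big)\Big).
$$

*Proof* The matrix $P=(I+E)^{-1}$ satisfies $\|P-I\|\le1/3$. Hence $\operatorname{Re}P\ge\frac23I$, and $\operatorname{Re}P$ and $\operatorname{Im}P$ have norm at most two. Writing $y-z=a-\mathrm iw$ with real vectors $a,w$, we get
$$
\operatorname{Re}\,(y-z)^\top P(y-z)\ge\tfrac23|a|^2-4|a||w|-2|w|^2\ge\tfrac13|a|^2-14|w|^2 .
$$
Together with $|\det(I+E)|\ge2^{-d}$, this gives
$$
|\varphi_{v(I+E)}(y-z)|\le(\pi v)^{-d/2}\exp\Big(-\frac{|a|^2}{6v}+\frac{7|w|^2}{v}\Big).
$$
Holomorphy follows by dominated convergence, and (a) by integration.

In (b), we have $0\le f\le1$, and $f(y)\ne0$ implies $\sum_iy_i\le0$ by Jensen's inequality. Thus $|a|^2\ge d(\operatorname{Re}z)_+^2$ on the support of $f$. We use this for one half of $|a|^2/(6v)$ and integrate the other half. □

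The next lemma provides the complex point at which we evaluate the price. Let $\xi$ be standard normal.

**Lemma 3** *Let $\psi(y)=\exp(-e^y)$ or $\psi(y)=1_{\{y\le0\}}$, and let $g_v$ be the entire extension of $x\mapsto\mathbb E\,\psi(x+\sqrt v\,\xi)$. Every open interval in $(0,\infty)$ contains a $v$ for which $g_v$ has a simple zero in $\mathbb C$.*

*Proof* Take any $v$ in the interval. As $|g_v(z)|\le\exp((\operatorname{Im}z)^2/(2v))$, the function has order at most two. If it had no zero, Hadamard's theorem would give $g_v=e^{p}$ with a polynomial $p$. Since $g_v(x)\to1$ for $x\to-\infty$, the real part of $p$ would vanish on $\mathbb R$. This contradicts $g_v(x)\to0$ for $x\to\infty$.

So $g_v(z_0+w)=cw^m+\mathcal O(|w|^{m+1})$ for some $z_0$, $c\neq0$ and $m\ge1$. The estimate is uniform on horizontal strips, where $g_v$ is bounded. From $g_{v+h}(z)=\mathbb E\,g_v(z+\sqrt h\,\xi)$, we obtain for $h\downarrow0$
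$$
h^{-m/2}g_{v+h}(z_0+\sqrt h\,w)\to c\,\mathbb E(w+\xi)^m=c\,\mathrm i^{-m}\mathrm{He}_m(\mathrm iw),
$$
locally uniformly in $w$. The Hermite polynomial $\mathrm{He}_m$ has simple zeros. By Hurwitz's theorem, $g_{v+h}$ has a simple zero for small $h>0$. □

To return from complex to real arguments, we use a classical estimate.

**Lemma 4** *Let $F$ be holomorphic near the disc $|z|\le8\varrho$ and bounded there by $M$. Let $I_mF=\sum_jF(z_j)\ell_j$ be its Lagrange interpolant at $m\ge2$ equidistant nodes spanning an interval $J\subset[-\varrho,\varrho]$. For $|z|\le\varrho$,*
$$
|F(z)-I_mF(z)|\le2M(2/7)^m,\qquad\sum_j|\ell_j(z)|\le(4e\varrho/|J|)^{m}.
$$

*Proof* In Hermite's error formula on the circle of radius $8\varrho$, each node contributes a factor of at most $2\varrho/(7\varrho)$. This gives the first bound. With the spacing $\Delta=|J|/(m-1)$, we have $|\ell_j(z)|\le(2\varrho/\Delta)^{m-1}/(j!\,(m-1-j)!)$ for $0\le j<m$. The sum is at most $(4\varrho/\Delta)^{m-1}/(m-1)!$, which gives the second bound. □

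Let $A$ denote the adjacency matrix of $\mathcal G$, so that $\|A\|\le3$, and put $\omega_0=\min\{\rho_0/2,1/100\}$.

**Lemma 5** *Let $G$ be one of the payoffs (1). There are admissible values $\tau^*,r^*,\sigma^*$ and a compact interval $J\subset(x_{\min},x_{\max})$ with the following property. For every even $d$, there are at most $Cd^2$ pairs $(x_j,\omega_j)\in J\times[\omega_0/2,\omega_0]$ and real numbers $c_*,c_j$ with $|c_*|+\sum_j|c_j|\le C^d$, such that for all graphs $\mathcal G$*
$$
\Big|\mathrm{pm}(\mathcal G)-c_*-\sum_jc_j\,u\big(\tau^*,x_j\mathbf 1;\,r^*,\sigma^*\mathbf 1,I+\omega_jA\big)\Big|\le\frac14 .
$$

*Proof* For the basket call, let $\psi(y)=\exp(-e^y)$ and $f(y)=(1-d^{-1}\sum_ie^{y_i})_+$. For the call on the maximum, let $\psi(y)=1_{\{y\le0\}}$ and $f(y)=(\max_ie^{y_i}-1)_+$. Fix any $r^*,\sigma^*$ and any non-degenerate $J$. By Lemma 3, we can choose $\tau^*\in(0,T)$ such that $g=g_v$ with $v=(\sigma^*)^2\tau^*$ has a simple zero $z^*$.

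Write $U(z,\omega)=U_f(z\mathbf 1,\omega A)$. For real arguments, the price in the statement is
$$
Ke^{-r^*\tau^*}U(z,\omega),\qquad z=x+(r^*-(\sigma^*)^2/2)\tau^*-\log K. \tag{3}
$$
For the basket call, put-call parity adds the term $e^x-Ke^{-r^*\tau^*}$, which does not depend on $\mathcal G$.

*Part a: a Taylor coefficient counts matchings.* Let $\Psi(y)=\prod_i\psi(y_i)$. The normal density satisfies $\partial_{\Sigma_{ij}}\varphi_\Sigma=\partial_i\partial_j\varphi_\Sigma$ for $i\ne j$ (Plackett, 1954). Therefore
$$
\partial_\omega U_\Psi(z,\omega A)=v\sum_{\{i,j\}\in\mathcal G}\partial_{z_i}\partial_{z_j}U_\Psi(z,\omega A),\qquad U_\Psi(z,0)=\prod_ig(z_i).
$$
For $F(z,\omega)=U_\Psi(z\mathbf 1,\omega A)$ with scalar $z$, it follows that
$$
\partial_\omega^mF(z,0)=v^m\sum_{e_1,\dots,e_m}\ \prod_{i=1}^dg^{(n_i)}(z).
$$
The sum runs over all $m$-tuples of edges, and $n_i$ is the number of entries of the tuple containing $i$.

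Now take $z=z^*$ and $m=d/2$. As $g(z^*)=0$, only tuples with all $n_i\ge1$ contribute. Since $\sum_in_i=d$, these are the perfect matchings, each in $m!$ orders. Cauchy's formula yields
$$
\mathrm{pm}(\mathcal G)=\frac{1}{v^{d/2}g'(z^*)^d}\cdot\frac1{2\pi\mathrm i}\oint_{|\omega|=\omega_0}\frac{F(z^*,\omega)}{\omega^{d/2+1}}\,\mathrm d\omega . \tag{4}
$$
The kernel in (4) has total mass at most $C^d$.

*Part b: from products to prices.* For the call on the maximum, differentiation under the expectation gives $F=1+U-\partial_zU$. The constant does not contribute to (4), and $\partial_zU(z^*,\omega)$ is a Cauchy integral over $|z-z^*|=1$.

For the basket call, we insert $b=d^{-1}\sum_ie^{y_i}$ into the identity $e^{-db}=d^2\int_0^\infty(k-b)_+e^{-dk}\,\mathrm dk$ and obtain
$$
F(z,\omega)=\int_0^\infty d^2ke^{-dk}\;U(z-\log k,\omega)\,\mathrm dk .
$$
By Lemma 2(b), both sides are holomorphic, so this also holds at $(z^*,\omega)$ with $|\omega|=\omega_0$. The weight $d^2ke^{-dk}$ is a probability density. For $R>|z^*|$, Lemma 2(b) bounds the part $k<e^{-R}$ by $C^d\exp(-d(R-|z^*|)^2/(12v))$ and the part $k>e^R$ by $C^d\exp(-de^R/2)$. For a large constant $R$, these two parts change (4) by at most $1/8$.

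In both cases we have found a complex measure $\nu$, independent of $\mathcal G$, with
$$
\Big|\mathrm{pm}(\mathcal G)-\int U\,\mathrm d\nu\Big|\le\frac18 .
$$
It has total variation at most $C^d$ and is supported in $\{|z|\le\varrho,\ |\omega|=\omega_0\}$ for a constant $\varrho$.

*Part c: from complex to real arguments.* Enlarge $\varrho$ so that the image of $J$ under the shift (3) lies in $[-\varrho,\varrho]$. As $24\omega_0<1/4$, Lemma 2(a) gives $|U|\le C^d$ for $|z|\le8\varrho$ and $|\omega|\le8\omega_0$. Let $I^z$ interpolate at $m_1$ nodes of the shifted interval, and $I^\omega$ at $m_2$ nodes of $[\omega_0/2,\omega_0]$. By Lemma 4, on the support of $\nu$,
$$
|U-I^zI^\omega U|\le|U-I^zU|+|I^z(U-I^\omega U)|\le C^d(2/7)^{m_1}+C^{d+m_1}(2/7)^{m_2}.
$$
Choose first $m_1$ and then $m_2$ as large multiples of $d$. Then replacing $U$ by its interpolant changes $\int U\,\mathrm d\nu$ by at most $1/8$. The new integral is a linear combination of the $m_1m_2$ nodal values, with coefficients independent of $\mathcal G$ and of total size at most $C^d$. Taking real parts and using (3) proves the claim. □

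We can now prove the lower bound. The network receives $\tau,x,r,\sigma$ and the full correlation matrix as inputs.

**Theorem 1** *Let $G$ be one of the payoffs (1). There is a constant $C_0$ such that the following holds for all even $d$. If a network $\theta$ satisfies*
$$
\max_{\mathcal G}\|N(\cdot\mid\theta)-u\|_{L^2(\mathcal D_{\mathcal G})}\le\varepsilon \tag{5}
$$
*with $\varepsilon=2^{-C_0d}$, then a circuit with $d^C\,\widetilde{\mathcal O}(\mathrm{cost}(\theta))$ gates computes $\mathrm{pm}(\mathcal G)$ for all graphs $\mathcal G$.*

*Consequently, under Hypothesis A there are $c,\gamma>0$ such that no family of networks achieves (5) at cost $\mathcal O(2^{cd}\varepsilon^{-\gamma})$ uniformly in $d$ and $\varepsilon$.*

*Proof* Fix $\mathcal G$ and let $w_j\in\mathcal D_{\mathcal G}$ be the points of Lemma 5. Their coordinates stay a fixed distance away from the boundary. For a small constant $\eta>0$, let $\xi$ be uniform on the cube $[-\eta,\eta]^{\dim\mathcal D_{\mathcal G}}$. We consider $\zeta\mapsto u(w_j+\zeta\xi)$.

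For complex $|\zeta|\le8$, the covariance matrix has the form $v(I+E)$. Since $E$ has at most four entries per row, $\|E\|\le3\omega_0+C\eta<1/4$. The mean vector is bounded in the maximum norm. By Lemma 2(a) and put-call parity, our function is holomorphic near this disc and bounded by $C^d$.

We apply Lemma 4 with $m$ nodes $\zeta_l\in[1/2,1]$ and evaluate the interpolant at zero. For $m$ a large multiple of $d$,
$$
\Big|\sum_jc_ju(w_j)-\sum_{j,l}c_j\ell_l(0)\,u(w_j+\zeta_l\xi)\Big|\le\frac1{16},\qquad\sum_{j,l}|c_j\ell_l(0)|\le C^d .
$$

Each point $w_j+\zeta_l\xi$ is uniform on a cube of side length at least $\eta$ in $\mathcal D_{\mathcal G}$. Its density with respect to the uniform probability measure is thus at most $C^d$. By (5), replacing $u$ by the network changes the double sum by at most $C^d\varepsilon$ in expectation. For $C_0$ large, this is below $1/64$, so the change is at most $1/16$ with probability at least $3/4$. Using Lemma 1, we evaluate the resulting expression up to a further error of $1/16$. With Lemma 5 the total error is below $1/2$, and rounding gives $\mathrm{pm}(\mathcal G)$.

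To remove the randomness, draw a coordinate of $\xi$ for every pair of assets and use only those on the edges. The majority of $Cd^2$ independent repetitions is wrong with probability below $2^{-d^2}$. There are fewer than $2^{d^2}$ graphs, so one choice of the random vectors works for all of them. We store this choice and all coefficients in the circuit. The entries of $A$ then only select between zero and stored constants as network inputs. The circuit makes $d^C$ network evaluations with accuracy $2^{-Cd}$, which proves the first statement.

A cost of $\mathcal O(2^{cd}\varepsilon^{-\gamma})$ gives circuits of size $2^{(c+\gamma C_0)d+o(d)}$. For odd $d$, there are no perfect matchings. The choice $c=c_0/4$ and $\gamma=c_0/(4C_0)$ therefore contradicts Hypothesis A. □

### 3.4 Consequences for the deep parametric PDE method

The error in (5) is the one controlled in the analysis of the deep parametric PDE method (Glau & Wunderlich, 2022), taken separately for each correlation pattern. It is bounded by the maximum norm, so the theorem covers that norm too. It also covers every loss function which bounds the squared $L^2$-error with a constant of at most $C^d$.

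With smaller $c$ and $\gamma$, the conclusion holds for $\#\theta$ in place of the cost, for any depth and all weights up to $2^{\#\theta}$. In particular, sizes polynomial in $d$ and $\log(1/\varepsilon)$ are excluded, and so are sizes $d^{p(n)}\varepsilon^{-1/n}$ for large $n$.

The proof does nothing with the network but evaluate it. Suppose instead that a separate network is trained for each $\mathcal G$, or that a sparse grid method is used. Then the bound applies, again with smaller constants, to the number of bit operations for the offline phase and one evaluation together.

## 4 Applications in credit risk management

Under the pricing measure, the discounted expected exposure of a call equals its price, so Theorem 1 applies to it directly. For netting sets with long and short positions we obtain explicit exponents. Here the model is fixed and the only inputs of the network are the initial values $x$. The netting sets in the lower bound contain only forwards, whose pricing is trivial.

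### 4.1 Lower bounds for exposures

We first encode an instance of Max-$k$-SAT in a sum of exponentials. Fix $k$ and let $n$ be large. Set $\ell=\lceil\log_2n\rceil$, $q=\ell^6$ and $h=\ell^{-7}$. Let $\mathcal I$ be the set of multi-indices $\mathbf j\in\{0,\dots,2q\}^n$ with at most $k$ non-zero entries, so that $|\mathcal I|\le n^{k+1}$.

**Lemma 6** *To every instance we can assign a function $P(z)=\sum_{\mathbf j\in\mathcal I}c_{\mathbf j}e^{h\,\mathbf j\cdot z}$ on $\mathbb R^n$ with the following properties.*

*(a) The coefficients are affine functions of $s$ and of the indicators of the clauses, and $|c_{\mathbf j}|\le\Gamma=2^{\ell^7}$.*

*(b) If the instance is negative, then $P\le-1/2$ on $\mathbb R^n$.*

*(c) If $a\in\{-1,1\}^n$ violates at most $s$ clauses, then $P(z)\ge1/4$ whenever $2/\ell\le a_iz_i\le\ell/2$ for all $i$.*

*Proof* Let
$$
\pi(y)=\frac12+\frac{y+1/(2\ell)}{8\ell},\qquad b(y)=\sum_{i>q/2}\binom qi\pi(y)^i(1-\pi(y))^{q-i},\qquad\delta=e^{-\ell^2/128}.
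$$
For $|y|\le2\ell$, the polynomial $b$ is a binomial tail probability. By Hoeffding's inequality, $b\ge1-\delta$ on $[0,2\ell]$ and $b\le\delta$ on $[-2\ell,-1/\ell]$. Hence $p(y)=b(y)^2+2\delta+(y/(2\ell))^{2q}$ satisfies
$$
p\ge1_{[0,\infty)}\ \text{ on }\mathbb R,\qquad p(y)\le1_{[0,\infty)}(y)+4\delta\ \text{ for }1/\ell\le|y|\le\ell. \tag{6}
$$
It has degree at most $2q$, and the absolute values of its coefficients sum to at most $4^q+2$.

Let $e_{\mathcal C,i}=\pm1$ be the sign with which the variable $i$ occurs in the clause $\mathcal C$. With $y_i=(e^{hz_i}-1)/h$, we define
$$
P(z)=s+\frac12-\sum_{\mathcal C}\ \prod_{i\in\mathcal C}p(-e_{\mathcal C,i}\,y_i).
$$

*Part a* Expanding the powers of $y_i$ gives the stated form. There are at most $(3n)^k$ clauses. The coefficients are therefore bounded by $2(3n)^k(4^q+2)^k(2/h)^{2qk}+1\le\Gamma$.

*Part b* Given $z$, choose an assignment $a$ with $a_iy_i\ge0$ for all $i$. It violates at least $s+1$ clauses. By (6), each of them contributes at least one to the sum, and all other terms are non-negative.

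*Part c* Here $1/\ell\le a_iy_i\le\ell$. By (6), the sum exceeds the number of violated clauses by at most $(3n)^k((1+4\delta)^k-1)$. This tends to zero, as $\delta$ decays faster than every power of $n$. □

**Theorem 2** *Fix $k$, a volatility $\sigma>0$, a drift $\kappa$, a time $t\in(0,T]$ and $\rho_0\in(0,1/6]$. For all large $n$, there are*

- *a model with $d=2^{\mathcal O(n^{3/4})}$ assets of volatility $\sigma$ and drift $\kappa$, whose correlation matrix has off-diagonal entries in $[0,\rho_0]$ and eigenvalues of at least $1-\rho_0$,*
- *a netting set of forwards $V_t=d^{-1}\sum_i\pm S_t^i$, and*
- *a number $\beta=2^{-n-o(n)}$,*

*with the following property. If a network $\theta$ satisfies*
$$
\sup_{x\in\Omega}|N(x\mid\theta)-\mathrm{PFE}_{1-\beta}(x)|\le\frac1d\qquad\text{or}\qquad\sup_{x\in\Omega}|N(x\mid\theta)-\mathrm{EE}(x)|\le\frac\beta d,
$$
*then a circuit with $n^C\,\widetilde{\mathcal O}(\mathrm{cost}(\theta))$ gates decides Max-$k$-SAT on $n$ variables.*

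*Proof* *Part a: the model.* Put $\varsigma=\sigma\sqrt t$ and $R=\lceil2^{n^{3/4}}\rceil$. For each $\mathbf j\in\mathcal I$ we take a group of $2R$ assets, half of them held long and half short. Thus $d=2R|\mathcal I|$. An asset $i$ of group $\mathbf j$ has the value
$$
S_t^i=\exp\Big(x_i+\kappa t-\frac{\varsigma^2}2+\varsigma\big(b_{\mathbf j}\cdot Z+\sqrt{1-|b_{\mathbf j}|^2}\,\xi_i\big)\Big),\qquad b_{\mathbf j}=\frac{h\,\mathbf j}{\varsigma}.
$$
The factors $Z_1,\dots,Z_n$ and the $\xi_i$ are independent and standard normal. Since $h|\mathbf j|\le2\sqrt k/\ell$, we have $|b_{\mathbf j}|^2\le\rho_0$ for large $n$. The correlations $b_{\mathbf j}\cdot b_{\mathbf j'}$ are non-negative. The correlation matrix is a Gram matrix plus a diagonal matrix with entries of at least $1-\rho_0$. So it has the stated properties.

*Part b: the initial values.* Let $s_0$ be the midpoint of $(e^{x_{\min}},e^{x_{\max}})$ and $\Delta$ half its length. Given an instance, all short assets start at $s_0$. The long assets of group $\mathbf j$ start at
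$$
s_0+\frac{\Delta}{2\Gamma}\,c_{\mathbf j}\,e^{h^2|\mathbf j|^2/2},
$$
which is admissible for large $n$. We have $\mathbb E(S_t^i\mid Z)=e^{x_i+\kappa t}\exp(h\,\mathbf j\cdot Z-h^2|\mathbf j|^2/2)$. Hence
$$
V_t=\lambda P(Z)+D,\qquad\lambda=\frac{e^{\kappa t}\Delta}{4\Gamma|\mathcal I|}\ge2^{-\ell^8},
$$
where $D=d^{-1}\sum_i\pm(S_t^i-\mathbb E(S_t^i\mid Z))$.

*Part c: the idiosyncratic noise.* The terms of $D$ are martingale differences. For $p\ge2$, their $L^p$-norms are at most $Ce^{\varsigma^2p/2}/d$. The inequality $\|\sum_iD_i\|_p\le(p-1)(\sum_i\|D_i\|_p^2)^{1/2}$ for martingale differences (Burkholder, 1988) gives
$$
\|D\|_p\le Cp\,e^{\varsigma^2p/2}d^{-1/2}.
$$
For $p=n^{2/3}$ and large $n$, we get $8\|D\|_p/\lambda\le2^{-n^{3/4}/3}$. As $2/3+3/4>4/3$, Markov's inequality shows
$$
\mathbb P(|D|>\lambda/8)\le2^{-n^{4/3}},\qquad\mathbb E\big(|D|\,1_{\{|D|>\lambda/8\}}\big)\le2^{-n^{4/3}}. \tag{7}
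$$

*Part d: the decision.* Define
$$
\beta=\tfrac13\,\mathbb P(2/\ell\le Z_1\le\ell/2)^n=2^{-n-\mathcal O(n/\ell)}.
$$
For a negative instance, Lemma 6(b) and (7) give $\mathrm{PFE}_{1-\beta}=0$ and $\mathrm{EE}\le2^{-n^{4/3}}$. For a positive instance, Lemma 6(c) and (7) give $\mathbb P(V_t\ge\lambda/8)\ge2\beta$. Then $\mathrm{PFE}_{1-\beta}\ge\lambda/8$ and $\mathrm{EE}\ge\lambda\beta/4$. Since $1/d=o(\lambda)$, either network separates the two cases.

The circuit computes the at most $|\mathcal I|+1$ different initial values by Lemma 6(a) and takes their logarithms. It then evaluates the network by Lemma 1, with accuracy $2^{-2n}$, and compares the result with a stored threshold. □

If the network takes asset prices as inputs, we simply omit the logarithms.

### 4.2 Networks for the potential future exposure

We now construct networks which match the lower bound. Consider any model and netting set of Sect. 2, and let $0<\varepsilon\le1$. Put $H=d/(\varepsilon\beta)$. By decreasing $\varepsilon$ by a constant factor, we may assume that $H$ is large.

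The logarithmic asset prices at time $t$ are affine in $a_i\cdot Z$, with unit vectors $a_i$ and a standard normal vector $Z\in\mathbb R^d$. We write $V_t=V(x,Z)$ and
$$
q(x)=\inf\{y:\mathbb P(V(x,Z)>y)\le\beta\},
$$
so that $\mathrm{PFE}_{1-\beta}=q_+$. The convex set $\mathcal E=\{z:\max_i|a_i\cdot z|\le8\sqrt{\log H}\}$ satisfies $\mathbb P(Z\notin\mathcal E)\le H^{-30}$.

By (2), the value of the netting set is 2-Lipschitz in the asset prices with respect to the maximum norm. So there is $\Lambda=\exp(C\sqrt{\log H})$ such that the following holds for $x\in\Omega$ and $z$ within distance one of $\mathcal E$. The asset prices and $|V|$ are at most $\Lambda$. Moreover, $V$ is $\Lambda$-Lipschitz in $x$ for the maximum norm and in $z$ for the Euclidean norm. In particular, $|q|\le\Lambda$.

**Lemma 7** *Let $\eta=\varepsilon/(20\Lambda)$. For all $x\in\Omega$,*
$$
\mathbb P\big(V(x,Z)>q(x)+2\varepsilon\big)\le\beta(1-2\eta),\qquad\mathbb P\big(V(x,Z)>q(x)-2\varepsilon\big)\ge\beta(1+2\eta).
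$$
*Furthermore, $|x-x'|_\infty\le\varepsilon/\Lambda$ implies $|q(x)-q(x')|\le3\varepsilon$.*

*Proof* Suppose that $\mathbb P(V>y)\le\beta(1+2\eta)$, which is at most $1/2$. The Gaussian isoperimetric inequality (Borell, 1975) states that the $\varrho$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+\varrho)$. For $a\ge0$ we have $1-\Phi(a+\varrho)\le e^{-\varrho/2}(1-\Phi(a))$. We apply this to $\{V\le y\}$ with $\varrho=\varepsilon/\Lambda=20\eta$. At points of $\mathcal E$ in the neighbourhood, $V\le y+\varepsilon$. Therefore
$$
\mathbb P(V>y+\varepsilon)\le e^{-10\eta}\beta(1+2\eta)+H^{-30}\le\beta(1-2\eta).
$$
The choice $y=q(x)$ gives the first inequality. If the second one failed, the choice $y=q(x)-2\varepsilon$ would contradict the minimality of $q(x)$.

Finally, $|V(x,\cdot)-V(x',\cdot)|\le\varepsilon$ on $\mathcal E$. The first inequality then gives $\mathbb P(V(x,Z)>q(x')+3\varepsilon)\le\beta$. Exchanging $x$ and $x'$ completes the proof. □

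**Theorem 3** *For every model and netting set (2), and all $0<\varepsilon\le1$ and $0<\beta\le1/4$, there is a network $\theta$ with four hidden layers such that*
$$
\sup_{x\in\Omega}|N(x\mid\theta)-\mathrm{PFE}_{1-\beta}(x)|\le\varepsilon,\qquad\mathrm{cost}(\theta)\le C\Big(\frac d\varepsilon\Big)^{C}\,\frac{\exp\big(C\sqrt{\log(1/\beta)}\big)}{\beta}.
$$
*Its weights are bounded by a polynomial in $d/(\varepsilon\beta)$.*

*Proof* It suffices to achieve the error $C\varepsilon$.

*Part a: outer scenarios.* Take an $(\varepsilon/\Lambda)$-net of $\Omega$ with at most $(C\Lambda/\varepsilon)^d$ points. Draw
$$
M=\big\lceil C\eta^{-2}\beta^{-1}d\log(2\Lambda/\varepsilon)\big\rceil\le H^4
$$
independent copies $Z_l$ of $Z$. By Lemma 7, Chernoff's inequality and a union bound, the following holds with positive probability. All $Z_l$ lie in $\mathcal E$. At every net point $x$, at most $M\beta(1-\eta)$ of the values $V(x,Z_l)$ exceed $q(x)+2\varepsilon$, and at least $M\beta(1+\eta)$ exceed $q(x)-2\varepsilon$.

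We fix such a sample. By the Lipschitz bound and the last claim of Lemma 7, the same counts hold for every $x\in\Omega$, with $6\varepsilon$ in place of $2\varepsilon$.

*Part b: inner scenarios.* We follow the argument of Gonon and Schwab (2021). The value at time $t$ and asset prices $s$ is $e^{-r(T-t)}\mathbb E\,G(s_1Y_1,\dots,s_dY_d)$, with lognormal growth factors $Y_i$. Replace the expectation by the mean over $M'$ independent copies of $Y$.

By symmetrisation and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), the expected maximal error over $s\in[0,\Lambda]^d$ is at most $C(\Lambda|w_k|_1+|K_k|)/\sqrt{M'}$ for the $k$-th option. For $M'=\lceil C\Lambda^2/\varepsilon^2\rceil$, there is thus a sample with total error at most $\varepsilon$ in which all growth factors are at most $\Lambda$.

*Part c: the network.* Let $\chi(y)=(1+\tanh y)/2$ and $Q=H^{10}$. The first layer approximates $e^{x_i}$ up to $C/Q$ by
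$$
Q\,\chi\big((x_i-\log Q)/2\big)=\frac{e^{x_i}}{1+e^{x_i}/Q}.
$$
For each outer scenario, inner scenario and option, the argument $a$ of the positive part in (2) is affine in the $e^{x_i}$, and $|a|\le C\Lambda^2$. The second layer approximates $a_+$ up to $3\varepsilon/d$ by
$$
\frac\varepsilon d\sum_{1\le j\le Cd\Lambda^2/\varepsilon}\chi\big(Q(a-j\varepsilon/d)\big).
$$
Linear combinations of these neurons give functions $\widetilde V_l$ with $|\widetilde V_l(x)-V(x,Z_l)|\le C_1\varepsilon$ on $\Omega$. The third and fourth layers compute
$$
f_j(x)=\frac1M\sum_{l=1}^M\chi\big(Q(\widetilde V_l(x)-j\varepsilon)\big),\qquad N(x\mid\theta)=\varepsilon\sum_{j=1}^{\lceil\Lambda/\varepsilon\rceil}\chi\big(Q(f_j(x)-\beta)\big).
$$

By Part a, $f_j(x)\ge\beta(1+\eta/2)$ if $j\varepsilon\le q(x)-(C_1+7)\varepsilon$. Likewise, $f_j(x)\le\beta(1-\eta/2)$ if $j\varepsilon\ge q(x)+(C_1+7)\varepsilon$. The corresponding terms of the last sum are within $e^{-Q\beta\eta}$ of one and of zero, respectively. Only a bounded number of terms remain. As $|q|\le\Lambda$, we get $|N(x\mid\theta)-q(x)_+|\le C\varepsilon$.

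The network has at most $M(d\Lambda/\varepsilon)^C\le\beta^{-1}(d\Lambda/\varepsilon)^{C'}$ non-zero parameters, each bounded by $H^C$. Inserting the value of $\Lambda$ gives the stated cost. □

### 4.3 The optimal rates

**Corollary 1** *Assume Hypothesis B, and consider approximation in the maximum norm on $\Omega$, uniformly over the models and netting sets of Sect. 2.*

*(a) The potential future exposure can be approximated at cost $\mathcal O((d/\varepsilon)^p\beta^{-\gamma})$ for some $p$ if $\gamma>1$, and for no $p$ if $\gamma<1$.*

*(b) The expected exposure cannot be approximated at cost $\mathcal O(d^p\varepsilon^{-\gamma})$ for any $p$ if $\gamma<1$.*

*Proof* The positive statement is Theorem 3. In Theorem 2, we have $d=2^{o(n)}$ and $\beta=2^{-n-o(n)}$. Either bound with $\gamma<1$ would thus give circuits of size $2^{\gamma n+o(n)}$ for Max-$k$-SAT, for every $k$. This contradicts Hypothesis B. □

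The expected exposure in Theorem 2 is a smooth function of $x$. After multiplication by a cut-off function on a larger box, it is covered by Glau and Wunderlich (2023, Theorem 1). Their networks consist of parallel blocks whose size depends only on $d$, and so have cost $C_d\,\varepsilon^{-\gamma}$ for every $\gamma>1/2$. For $\gamma<1$, Corollary 1(b) shows that $C_d$ must grow faster than any polynomial. No other architecture avoids this. For $\kappa=r$, the discounted expected exposure is the price of an option on a long-short basket, so the same limit holds for such prices.

For fixed rational model data, the reduction in Theorem 2 can be carried out in time $2^{o(n)}$. A randomised algorithm for the PFE with run-time $(d/\varepsilon)^{\mathcal O(1)}\beta^{-\gamma}$ would therefore solve $k$-SAT in randomised time $2^{\gamma n+o(n)}$. This limits importance sampling for general netting sets in the same way as it limits networks.

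## 5 Conclusion

We have shown that a rate which is independent of the dimension does not remove the curse of dimensionality from option pricing and exposure calculations. Under the exponential time hypotheses, arbitrarily weak correlations rule out spectral rates with subexponential constants for two standard options. For netting sets, the expected exposure admits no rate beyond first order with polynomial constants, and the optimal exponent of the potential future exposure in $1/\beta$ is exactly one.

The lower bounds are conditional, asymptotic and concern the worst case. Three questions remain open. The optimal exponent in $\varepsilon$ for the expected exposure of forwards lies between our lower bound $1$ and the Monte-Carlo value $2$, and we do not determine it. The exponent $\gamma$ in Theorem 1 is not explicit. Finally, we do not know whether Theorem 2 holds in the mean square norm.

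Our hard models differ from the chain-type correlations in the experiments of Glau and Wunderlich (2023), so there is no conflict with the performance observed there. The results show that any proof of high rates with moderate constants has to use such additional structure of the correlations or of the portfolio.
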